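\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hr}{\widehat r}
\newcommand{\hd}{\widehat d}
\newcommand{\ros}{r_{\rm os}}
\newcommand{\muos}{\mu_{\rm os}}
\newcommand{\hmuos}{\widehat\mu_{\rm os}}

\title{Sharp worst-case tail exponents for multi-source\\ cross validation with bounded loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The out-of-source error is estimated by training a rule on each of $k$ independent sources and testing it on all the others. We ask how likely the resulting table of errors is to miss the true errors of the fitted rules by prescribed amounts, when the loss lies in $[0,1]$ and the algorithm and the distributions are arbitrary. We show that the worst-case exponent of this probability is the weight of a maximum arborescence on the sources. The upper bound holds for all sample sizes. For fixed $k$, deviations bounded away from one and sources above a constant size, it is attained up to a factor polynomial in the exponent. We deduce the best exponential inequality for the out-of-source estimator with unequal source sizes, and a simultaneous confidence region for the table. With equal sizes, using all the data for both training and testing costs exactly one source. For procedures that test each source on one rule trained on a pool of other sources, we prove that the worst-case exponent is the broadcast rate of an index coding problem.
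\end{abstract}

\section{Introduction}
\label{sec.intr}

A prediction rule built at one hospital is usually meant to be used at others. When data from $k$ hospitals are available, one can train a rule on each of them and test it on the rest. The outcome is a $k\times k$ table of errors with an empty diagonal. Such tables are used, for example, to assess genomic predictors across studies \citep{Bernau2014}.

Two cross validation-type procedures have been studied for data of this kind. \citet{GS2013} test each source on a rule trained on the union of the other sources. \citet{AM2016} use the table just described, allow the sources to have different sizes, and estimate the \emph{out-of-source} (OOS) error by a weighted average of its entries. They compute the variance of this estimator and prove its consistency under continuity, moment and convergence conditions. Their analysis does not say how much confidence an observed value deserves. The difficulty is that every source serves both as a training set and as a test set, so the entries of the table depend on each other in cycles.

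Much of the theory of cross validation concerns second moments. \citet{BG2004} study the obstacles to estimating the variance. Worst-case mean squared errors of $k$-fold cross validation are studied by \citet{NUW2026} and in two recent preprints \citep{SE2027,PR2027}. Normal approximations are available for stable algorithms \citep{BBJM2020}. For arbitrary algorithms, tail bounds come from comparison with a single hold-out set or from the martingale argument of progressive validation \citep{BKL1999}. Such bounds can be averaged by the method of \citet{Hoeffding1963} and \citet{Janson2004}. To our knowledge, the best possible tail bounds for multi-source procedures have not been determined.

We determine their exponents for losses in $[0,1]$. The targets throughout are the true errors of the fitted rules. Give the entry ``train on $l$, test on $j$'' the cost that its deviation would have on an independent test set. The cost of the whole table is then the weight of a maximum arborescence: every source but one selects one training source, and cycles are forbidden. The main part of the work is the converse. For \emph{every} table of deviations bounded away from one, and all sources above a constant size, we construct a classification problem that attains this exponent. Consequently the OOS estimator has, in the worst case, the tails of an independent test set whose size is between $n-\max_jn_j$ and $n-\min_jn_j$, where $n_j$ is the size of the $j$th source and $n$ is the total.

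When each source is tested on one rule trained on several other sources, the exponent is the broadcast rate of index coding \citep{BBJK2011,AHLSW2008}. It can be larger than the exponent obtained by averaging martingale bounds. It can also be smaller, by a power of $k$, than the variance suggests.

Several of the ideas we use are known. The bound along one arborescence is the progressive validation argument, and sums over arborescences were used to define likelihoods by \citet{Jebara2008}. The converse combines the duality theory of \citet{Edmonds1967,Edmonds1970} with a finite-sample form of successive refinement \citep{EC1991}. Guessing games on graphs and their relation to coding are due to \citet{Riis2007}. \citet{OHL2016} solved the index coding problem in which each receiver knows one message and requests whole messages. The game in our Lemma~\ref{lem.game} is a related one, with requests for prefixes of arbitrary lengths. The random codebook argument for pooled training is in the spirit of the separation theorems of \citet{TCDS2014}.

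Section~\ref{sec.motiv} explains why the variance does not settle the question, and Section~\ref{sec.frame} fixes the notation. The results are in Section~\ref{sec.main}. Section~\ref{sec.ex} works out examples and Section~\ref{sec.disc} discusses limitations. Appendix~\ref{app.known} states the published results that we use, and Appendix~\ref{app.proofs} gives the proofs.

\section{Motivation}
\label{sec.motiv}

Suppose that $k\ge3$ sources have $m=n/k$ observations each. Let $\Delta_{jl}$ be the true error minus the observed error, on source $j$, of the rule trained on source $l$. The OOS estimator misses the average true error by the average $\overline\Delta$ of the $\Delta_{jl}$.

\begin{example}
\label{ex.var}
Given source $l$, the variable $\Delta_{jl}$ has mean zero and variance at most $1/(4m)$. Write $\Delta_{jl}=a_{jl}+b_{jl}$, where $a_{jl}$ is its conditional mean given source $j$. By orthogonality,
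\[
\E\Big(\sum_{j\ne l}\Delta_{jl}\Big)^2=\sum_j\E\Big(\sum_{l\ne j}a_{jl}\Big)^2+\sum_{j<l}\E(b_{jl}+b_{lj})^2\le(k-1)\sum_{j\ne l}\E\Delta_{jl}^2 .
\]
Hence $\E\overline\Delta^{\,2}\le1/(4n)$ for every algorithm. This is also the best bound for $n$ independent test observations. Judged by the variance, reusing the data costs nothing.
\end{example}

\begin{example}
\label{ex.erm}
In every source, let the label and $q=2^m$ features be independent fair coins. The algorithm predicts with the feature that makes the fewest training errors, and breaks ties at random. All true errors are $1/2$. A source contains a feature with no training error with probability at least $1/2$, and the selected feature is uniform and independent of this event. With probability at least $2^{-k}q^{-(k-1)}=2^{-k}2^{-(n-m)}$, all the sources therefore select the same feature and it makes no error on any of them. The OOS estimate is then zero. On $n$ independent test observations a zero error has probability $2^{-n}$.
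\end{example}

So ordinary empirical risk minimization can inflate a tail probability by a factor exponential in $m$, although the variance bound is unchanged. We want to know how far this can go.

\section{Framework and notation}
\label{sec.frame}

There are $k\ge2$ independent sources. Source $j$ consists of $n_j$ independent observations $Z_i$, $i\in S_j$, from a distribution $F_j$. Put $n=\sum_jn_j$ and $p_j=n_j/n$. The loss $L$ takes values in $[0,1]$, and the rule $\hd_l$ is any measurable function of source $l$. Our upper bounds extend to randomized algorithms by conditioning on their seeds. A choice of distributions, loss and algorithms is called a \emph{learning problem}. It is a \emph{classification problem} if the labels are binary, the loss is the zero--one loss, and all the rules come from one deterministic algorithm that ignores the order of its training sample. The source of an observation may be one of its features.

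For $j\ne l$ define the true error, the observed error and their difference by
\[
r_{jl}=\int L(z,\hd_l)\,dF_j(z),\qquad \hr_{jl}=\frac1{n_j}\sum_{i\in S_j}L(Z_i,\hd_l),\qquad \Delta_{jl}=r_{jl}-\hr_{jl}.
\]
A \emph{table} is an array indexed by the pairs $j\ne l$. With the weights $w_{jl}=p_jp_l/(1-p_j)$, which sum to one, put
\[
\hmuos=\sum_{j\ne l}w_{jl}\hr_{jl},\qquad \ros=\sum_{j\ne l}w_{jl}r_{jl}.
\]
Then $\hmuos$ is the estimator of \citet{AM2016}, and $\ros$ is the OOS error of the fitted rules. Their parameter is $\muos=\E\,\ros$; see Remark~\ref{rem.mean}.

We write $\Delta\succeq\delta$ if $\Delta_{jl}\ge\delta_{jl}$ wherever $\delta_{jl}\ge0$ and $\Delta_{jl}\le\delta_{jl}$ wherever $\delta_{jl}<0$. The same notation is used for vectors. Let $\kl(s\|\rho)$ be the Kullback--Leibler divergence between the Bernoulli laws with means $s$ and $\rho$, and put
\[
J(\delta)=\min\{\kl(s\|\rho):\ s,\rho\in[0,1],\ \rho-s=\delta\},\qquad -1\le\delta\le1.
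\]
This is the worst-case exponent, per observation, of a deviation $\delta$ on an independent test set. Pinsker's inequality and the choice $\rho=1/2$ give $2\delta^2\le J(\delta)\le2\delta^2+O(\delta^4)$ as $\delta\to0$, and the first inequality holds for all $\delta$.

Read the pair $(j,l)$ as ``$l$ is the parent of $j$''. A \emph{branching} is a set of pairs that contains no cycle and gives each source at most one parent. An \emph{arborescence} is a branching with $k-1$ pairs. For a nonnegative table $c$ define
\[
\A(c)=\max_{B\text{ a branching}}\ \sum_{(j,l)\in B}c_{jl}=\max_{x\in\B}\sum_{j\ne l}x_{jl}c_{jl},
\]
where $\B$ is the convex hull of the indicator tables of the branchings. The maximum is attained at an arborescence and can be computed in polynomial time \citep{Edmonds1967}. Finally, put
\begin{equation}
\label{eq.I}
I(\delta)=\A\big((n_jJ(\delta_{jl}))_{j\ne l}\big).
\end{equation}

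\section{The tails of multi-source cross validation}
\label{sec.main}

We treat the whole table first, then the OOS estimator and confidence regions, and lastly procedures with pooled training sets.

\subsection{The table of errors}

\begin{theorem}
\label{th.main}
{\rm(a)} For every learning problem and every closed convex set $K$ of tables with entries in $[-1,1]$,
\[
\PP(\Delta\in K)\le\exp\Big\{-\inf_{\delta\in K}I(\delta)\Big\}.
\]
In particular, $\PP(\Delta\succeq\delta)\le e^{-I(\delta)}$.

{\rm(b)} For each $\delta_0<1$ there is a constant $C\ge1$, depending only on $\delta_0$, with the following property. If $\min_jn_j\ge C$ and $\max_{j\ne l}|\delta_{jl}|\le\delta_0$, then some classification problem satisfies
\[
\PP(\Delta\succeq\delta)\ge e^{-I(\delta)}\Big\{C\big(1+\sqrt{I(\delta)}\big)\Big\}^{-k(k-1)}.
\]
\end{theorem}

The ratio of the two bounds involves the sample sizes only through $I(\delta)$. For fixed $k$, the theorem thus identifies the exponent whenever $I(\delta)\to\infty$, however slowly. This covers both moderate and large deviations.

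Theorem~\ref{th.main} takes the worst case over the true errors. They can also be prescribed. Let $U(s,\rho)$ be the closed interval with endpoints $s/\rho$ and $(1-s)/(1-\rho)$. We call two tables $s$ and $\rho$ \emph{nested} if, for each $j$, the intervals $U(s_{jl},\rho_{jl})$, $l\ne j$, are totally ordered by inclusion. This holds if all $\rho_{jl}=1/2$. It also holds if $s<\rho$ entrywise and one of the two tables has constant rows.

\begin{theorem}
\label{th.given}
Let $\rho_{jl}\in(0,1)$ and $s_{jl}\in\{0,1/n_j,\ldots,1\}$ with $s_{jl}\ne\rho_{jl}$, and put $c_{jl}=n_j\kl(s_{jl}\|\rho_{jl})$. Let $\mathcal E$ be the event that, for all $j\ne l$, $r_{jl}=\rho_{jl}$ and $s_{jl}$ lies in the closed interval between $\hr_{jl}$ and $\rho_{jl}$. Then $\PP(\mathcal E)\le e^{-\A(c)}$ for every learning problem. If $s$ and $\rho$ are nested, then some classification problem satisfies
\[
\PP(\mathcal E)\ge e^{-\A(c)}\prod_{j\ne l}\frac1{80(1+\sqrt{c_{jl}})}.
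\]
\end{theorem}

For instance, take $s=0$ and any $\rho$. The theorem then gives the worst-case probability that rules with true errors $\rho_{jl}$ make no error on any foreign source. Up to the stated factor, it is the minimum of $\prod_{(j,l)\in B}(1-\rho_{jl})^{n_j}$ over the arborescences $B$.

\subsection{The OOS estimator}

For $0<\varepsilon<1$ define an exponent $\Lambda(\varepsilon)$ and an effective sample size $n_*$ by the convex programs
\begin{equation}
\label{eq.Lambda}
\Lambda(\varepsilon)=\min\Big\{I(\delta):\sum_{j\ne l}w_{jl}\delta_{jl}\ge\varepsilon\Big\},\qquad
\frac1{n_*}=\min_{x\in\B}\sum_{j\ne l}\frac{w_{jl}^2}{n_jx_{jl}}.
\end{equation}

\begin{theorem}
\label{th.oos}
{\rm(a)} For every learning problem,
\[
\PP(\ros-\hmuos\ge\varepsilon)\le e^{-\Lambda(\varepsilon)}\le e^{-2n_*\varepsilon^2},
\]
and the same bounds hold for $\hmuos-\ros$.

{\rm(b)} Fix $p=(p_1,\ldots,p_k)$ and $\varepsilon_0<1$. There is a constant $C$ such that, whenever $n\ge C$ and $\varepsilon\le\varepsilon_0$, some classification problem satisfies
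\[
\PP(\ros-\hmuos\ge\varepsilon)\ge e^{-\Lambda(\varepsilon)}\Big\{C\big(1+\sqrt{\Lambda(\varepsilon)}\big)\Big\}^{-k(k-1)}.
\]
Moreover, $\Lambda(\varepsilon)=2n_*\varepsilon^2\{1+O(\varepsilon^2)\}$ as $\varepsilon\to0$, with a constant that depends only on $p$.

{\rm(c)} We have
\[
\max\Big\{\frac n2,\ n-\max_jn_j\Big\}J(\varepsilon)\le\Lambda(\varepsilon)\le\Big(n-\min_jn_j\Big)J(\varepsilon).
\]
In particular, equal sources have $\Lambda(\varepsilon)=(n-n/k)J(\varepsilon)$ and $n_*=n-n/k$.
\end{theorem}

The interval
\begin{equation}
\label{eq.ci}
\hmuos\pm\sqrt{\frac{\log(2/\alpha)}{2n_*}}
\end{equation}
therefore covers $\ros$ with probability at least $1-\alpha$ in every learning problem. For a given $p$, no larger value of $n_*/n$ makes this true for all $n$ and $\alpha$.

\begin{remark}
\label{rem.mean}
The variable $\ros$ is a sum of $k$ independent terms, and the $l$th lies in $[0,W_l]$, where $W_l=\sum_{j\ne l}w_{jl}$. By Hoeffding's inequality, adding $\{\frac12\log(2/\alpha)\sum_lW_l^2\}^{1/2}$ to the radius in \eqref{eq.ci} gives an interval for $\muos$ of level $1-2\alpha$. The added term does not shrink with $n$. Indeed $\ros$ need not approach $\muos$, since an algorithm may choose between a good and a bad rule by tossing a coin. \citet{LB2024} study the limits of inference on such expected errors.
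\end{remark}

\subsection{On simultaneous confidence regions}

One often inspects the table before deciding what to report, for example the best training source for each target. This calls for a region that covers the whole table $r$. Put $\tau=\log(1/\alpha)$ and $\eta=(\tau+k)/(\tau+2k)$. For a candidate table $\rho$ define
\[
D(\rho)=\sum_{B\text{ an arborescence}}\ \prod_{(j,l)\in B}\exp\{\eta\,n_j\kl(\hr_{jl}\|\rho_{jl})\}.
\]
By the matrix-tree theorem (Theorem~\ref{f.tutte}), $D(\rho)$ is a sum of $k$ determinants of order $k-1$ whenever its terms are finite. Call a set of tables \emph{solid} if it is closed under moving entries towards zero.

\begin{theorem}
\label{th.region}
{\rm(a)} The set $\mathcal C=\{\rho: D(\rho)\le(2\tau+4k)^{k-1}/\alpha\}$ is convex, and $\PP(r\in\mathcal C)\ge1-\alpha$ for every learning problem. Every $\rho\in\mathcal C$ satisfies
\[
I(\rho-\hr)\le\tau+3k\log(2\tau+4k).
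\]

{\rm(b)} Let $\delta_0$ and $C$ be as in Theorem~\ref{th.main}(b), and let $\min_jn_j\ge C$. Suppose that a fixed measurable solid set $K$ satisfies $\PP(r-\hr\in K)\ge1-\alpha$ for every classification problem. Then $K$ contains every table $\delta$ with $\max|\delta_{jl}|\le\delta_0$ and
\[
I(\delta)<\tau-k^2\log\{C(1+\sqrt\tau)\}.
\]
\end{theorem}

Thus the level sets of $I$ give the optimal shape among solid regions centred at $\hr$, within the range $\max|\delta_{jl}|\le\delta_0$. For fixed $k$ their level is determined up to $O(\log\log(1/\alpha))$ as $\alpha\to0$.

\subsection{Pooled training sets}

A \emph{design} assigns to each source $j$ a set $N_j$ of other sources. A rule is trained on the sources in $N_j$ and tested on source $j$. Let $\Delta_j$ be its true error minus its observed error, and in this subsection let $\Delta=(\Delta_1,\ldots,\Delta_k)$. \citet{GS2013} take $N_j$ to consist of all the other sources.

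Consider the following game. Player $j$ holds a string of $b_j$ bits, and all bits are independent and fair. The player sees only the strings of the players in $N_j$ and must guess their own. Let $g(b)$ be the largest probability, over strategies agreed in advance, that all the guesses are correct. For $c\in[0,\infty)^k$ put
\[
H(c)=-\log g\big(\lceil c_1/\log2\rceil,\ldots,\lceil c_k/\log2\rceil\big),\qquad \beta(c)=\lim_{t\to\infty}\frac{H(tc)}t .
\]
We show in the proof that the limit exists. It is known to equal the broadcast rate of the index coding problem with message lengths $c_j$ and side information sets $N_j$ \citep{Riis2007,AK2018}. Define
\[
I_N(\delta)=\beta\big(n_1J(\delta_1),\ldots,n_kJ(\delta_k)\big),\qquad
\Lambda_N(\varepsilon)=\min\Big\{I_N(\delta):\sum_jp_j\delta_j\ge\varepsilon\Big\},
\]
with $I_N(\delta)=\infty$ if some $|\delta_j|=1$.

\begin{theorem}
\label{th.pool}
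Fix a design. The suprema below are over all learning problems.

{\rm(a)} For every closed convex $K\subseteq[-1,1]^k$, $\ \sup\PP(\Delta\in K)\le\exp\{-\inf_KI_N\}$.

{\rm(b)} For each $\delta_0<1$ there is a constant $C$ such that
\[
\sup\PP(\Delta\succeq\delta)=\exp\{-(1+o(1))I_N(\delta)\}\qquad\text{as }I_N(\delta)\to\infty,
\]
uniformly over $\max_j|\delta_j|\le\delta_0$ and $\min_jn_j\ge C$.

{\rm(c)} We have $\sup\PP(\sum_jp_j\Delta_j\ge\varepsilon)\le e^{-\Lambda_N(\varepsilon)}$. For fixed $p$ and $\varepsilon\le\varepsilon_0<1$, this supremum equals $\exp\{-(1+o(1))\Lambda_N(\varepsilon)\}$ as $\Lambda_N(\varepsilon)\to\infty$. If the sources have equal sizes and the automorphisms of the design act transitively on them, then
\[
\Lambda_N(\varepsilon)=\beta(1,\ldots,1)\,\frac nk\,J(\varepsilon).
\]
\end{theorem}

\section{Examples}
\label{sec.ex}

\begin{example}[Unequal sources]
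By the Cauchy--Schwarz inequality and $\sum x_{jl}\le k-1$,
\[
n_*\le\frac{(k-1)n}{(\sum_j\sqrt{p_j})^2}.
\]
Equality holds if the table $x_{jl}=(k-1)w_{jl}/(\sqrt{p_j}\sum_i\sqrt{p_i})$ belongs to $\B$. This is always so for $k=2$. \citet{AM2016} use $p=(0.2,0.3,0.5)$. For this vector the row sums of $x$ are $0.53$, $0.64$ and $0.83$, and the largest value of $x_{jl}+x_{lj}$ is $0.96$. So $x\in\B$ by Theorem~\ref{f.edmonds}(b), and $n_*\approx0.690\,n$. For $n=1000$ and $\alpha=0.05$, the radius in \eqref{eq.ci} is $0.052$. The corresponding radius for $1000$ independent test observations is $0.043$.
\end{example}

\begin{example}[Training on all other sources]
Here $\beta(c)=\max_jc_j$. No strategy does better than its least likely guess, and this value is attained if every player assumes that the strings, padded with zeros, add up to zero modulo two. For small $\varepsilon$ the effective sample size is therefore $n/(\sum_j\sqrt{p_j})^2$. This is $0.345\,n$ for the vector $p$ above. For equal sources it is $n/k$, against $n-n/k$ for the OOS estimator. The two procedures estimate different errors, so this compares only their reliability.
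\end{example}

\begin{example}[A bound beyond martingales]
Place five equal sources on a circle, and let $N_j$ consist of the two neighbours of $j$. Any three sources include two that are trained on each other. A martingale can thus be formed from only two of the tests, and averaging such bounds gives the effective sample size $2n/5$. But the pentagon has $\beta(1,\ldots,1)=5/2$ \citep{Riis2007,BKL2013}. Theorem~\ref{th.pool} gives
\[
\PP\Big(\frac15\sum_j\Delta_j\ge\varepsilon\Big)\le e^{-nJ(\varepsilon)/2},
\]
and this exponent is sharp.
\end{example}

\begin{example}[Uncorrelated tests with heavy tails]
This design is a graph of the type constructed by \citet{GR2011}. Index $k=3^t$ equal sources by $\mathbb Z_3^t$, and put $N_j=\{j+v: v\in\{0,1\}^t,\ v\ne0\}$. No two sources are trained on each other. Hence the $\Delta_j$ are uncorrelated, and their average has mean square at most $1/(4n)$ for every algorithm.

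Let each player guess the sum modulo two of the strings seen. In each bit position, all guesses are correct exactly when the bits solve a homogeneous linear system over $\mathbb F_2$. Its matrix is the $t$th tensor power of a $3\times3$ matrix of rank two, so $\beta(1,\ldots,1)\le2^t$. The $2^t$ players in $\{0,1\}^t$ can be ordered so that none sees a later one, which gives the reverse inequality. The effective sample size for the tails is therefore $n(2/3)^t\approx n\,k^{-0.369}$, although the variance bound is that of $n$ independent observations.
\end{example}

\section{Discussion}
\label{sec.disc}

For bounded loss and unrestricted algorithms, the tail exponent of the procedures studied here is fixed by the source sizes and by the pattern of training and testing. When each rule is trained on one source, it can be computed in polynomial time, and martingale bounds along arborescences account for it completely. When training sets are pooled, finding it is the same problem as finding the broadcast rate in index coding.

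The lower bounds concern a fixed number of sources and small probabilities. They do not give exact critical values at a level such as $0.05$. They also leave room for procedures that use the individual losses, for instance to adapt to a small variance. We have not determined the exponent for prescribed true errors that are not nested, or for procedures that both pool their training sets and test several rules on the same source.

\appendix

\section{On some existing results}
\label{app.known}

\begin{fact}[\citealp{Hoeffding1963}]
\label{f.hoeff}
If $Y\in[0,1]$ has mean $\rho$, then $\E e^{-\theta Y}\le1-\rho+\rho e^{-\theta}$ for all real $\theta$. The average $\overline Y$ of $m$ independent copies satisfies $\PP(\overline Y\le s)\le e^{-m\kl(s\|\rho)}$ for $s\le\rho$, and $\PP(\overline Y\ge s)\le e^{-m\kl(s\|\rho)}$ for $s\ge\rho$.
\end{fact}

\begin{fact}[\citealp{Edmonds1967,Edmonds1970,Frank1981}]
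\label{f.edmonds}
{\rm(a)} Let two matroids on a finite set and integer weights $b$ be given. There are integer weights $b'$ and $b''$ with $b=b'+b''$ and the following property. The maximum $b$-weight of a common independent set equals the maximum $b'$-weight of an independent set of the first matroid plus the maximum $b''$-weight of an independent set of the second.

{\rm(b)} A table $x\ge0$ belongs to $\B$ if and only if $\sum_lx_{jl}\le1$ for all $j$ and $\sum_{j,l\in A}x_{jl}\le|A|-1$ for all nonempty sets $A$ of sources.
\end{fact}

Both parts can also be found in \citet[Chs.~41, 52]{Schrijver2003}.

\begin{fact}[\citealp{Darroch1964,JS1968}]
\label{f.mode}
A sum of independent Bernoulli variables has a unimodal distribution. If its mean is an integer, then the mean is both a mode and a median.
\end{fact}

\begin{fact}[\citealp{Tutte1948}]
\label{f.tutte}
For a table $M$, form the $k\times k$ matrix with off-diagonal entries $-M_{jl}$ and diagonal entries $\sum_{l\ne j}M_{jl}$. The sum of its principal minors of order $k-1$ equals $\sum_B\prod_{(j,l)\in B}M_{jl}$, where $B$ runs over the $k^{k-1}$ arborescences.
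\end{fact}

\section{Proofs}
\label{app.proofs}

We need three lemmas. The first describes the pairs $(s,\rho)$ that attain $J$. The second solves a guessing game, and the third turns correctly guessed bits into deviations of test errors.

Put $\psi(\theta)=\max_{0\le\rho\le1}\{\theta\rho+\log(1-\rho+\rho e^{-\theta})\}$. For $\theta>0$ put
\[
\rho(\theta)=\frac1{1-e^{-\theta}}-\frac1\theta,\qquad s(\theta)=\frac{\theta\,\rho(\theta)}{e^\theta-1},
\]
and let $\rho(0)=s(0)=1/2$. A parametrization of this kind is due to \citet{FHT2003}.

\begin{lemma}
\label{lem.J}
{\rm(a)} $J(\delta)=\sup_\theta\{\theta\delta-\psi(\theta)\}$. The function $J$ is even, convex, finite on $(-1,1)$, and continuous from $[-1,1]$ to $[0,\infty]$, with $J(1)=\infty$.

{\rm(b)} The intervals $U(s(\theta),\rho(\theta))$ increase with $\theta$.

{\rm(c)} For each $\delta_0<1$ there is $C_0$ such that, for all $m\ge C_0$ and $0\le\delta\le\delta_0$, some $\theta>0$ satisfies
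\[
ms(\theta)\in\mathbb Z,\qquad \rho(\theta)-s(\theta)>\delta,\qquad m\kl(s(\theta)\|\rho(\theta))\le mJ(\delta)+C_0 .
\]
\end{lemma}

\begin{proof}
The expression maximized in $\psi(\theta)$ is concave in $\rho$. It is stationary at $\rho(\theta)$, where $1-\rho+\rho e^{-\theta}=(1-e^{-\theta})/\theta$. It follows that
\[
\frac{s(\theta)}{\rho(\theta)}=\frac\theta{e^\theta-1},\qquad\frac{1-s(\theta)}{1-\rho(\theta)}=\frac\theta{1-e^{-\theta}} .
\]
The first ratio decreases from one and the second increases from one. This proves (b).

The number $\rho(\theta)$ is the mean of the density proportional to $e^{\theta x}$ on $[0,1]$, so it increases from $1/2$ to $1$. Also $s(\theta)$ is minus the derivative of $\theta/(e^\theta-1)$. With $x=\theta/2$,
\[
s'(\theta)=-\frac{x\coth x-1}{2\sinh^2x}<0,\qquad s'(0)=-\frac16 .
\]
Hence $\delta(\theta)=\rho(\theta)-s(\theta)$ increases continuously from $0$ to $1$. Substitution gives
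\[
\kl(s(\theta)\|\rho(\theta))=\log\frac\theta{1-e^{-\theta}}-\theta s(\theta)=\theta\delta(\theta)-\psi(\theta),
\]
which tends to infinity with $\theta$. On the other hand, for all $s,\rho,\theta$ the variational inequality for the divergence gives
\[
\kl(s\|\rho)\ge-\theta s-\log(1-\rho+\rho e^{-\theta})\ge\theta(\rho-s)-\psi(\theta).
\]
So $(s(\theta),\rho(\theta))$ attains $J(\delta(\theta))$, and (a) follows on $[0,1]$. The map $(s,\rho)\mapsto(1-s,1-\rho)$ shows that $J$ and $\psi$ are even.

For (c), let $\delta(\theta_0)=\delta_0$, and let $\kappa>0$ be the minimum of $|s'|$ on $[0,\theta_0+1]$. Suppose that $m\ge1/\kappa$ and $\delta=\delta(\theta_1)$ with $\theta_1\le\theta_0$. On $(\theta_1,\theta_1+1/(\kappa m)]$ the function $ms(\theta)$ decreases by at least one, so it takes an integer value there. The last inequality in (c) holds because $J(\delta(\theta))$ is Lipschitz on $[0,\theta_0+1]$.
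\end{proof}

\begin{lemma}
\label{lem.game}
Let $b$ be a table of nonnegative integers. Player $j$ holds a string $\omega_j$ of $\max_lb_{jl}$ bits, and all bits are independent and fair. Player $l$ sees only $\omega_l$ and must guess, for each $j\ne l$, the first $b_{jl}$ bits of $\omega_j$. Some deterministic strategy makes all the guesses correct with probability at least $2^{-\A(b)}$.
\end{lemma}

\begin{proof}
The branchings are the common independent sets of two matroids. In the first, a set of pairs is independent if it gives each source at most one parent. In the second, it is independent if it is a forest, where $(j,l)$ and $(l,j)$ are parallel edges. Split $b=b'+b''$ by Theorem~\ref{f.edmonds}(a).

Put $u_j=\max(0,\max_lb'_{jl})$. For $h\ge1$, let $\Gamma_h$ be the graph on the sources whose edges are the pairs with $b''_{jl}\ge h$. Let $\gamma_h$ be $k$ minus its number of components. The maximum $b'$-weight in the first matroid is $\sum_ju_j$. By the greedy algorithm, the maximum $b''$-weight of a forest is $\sum_h\gamma_h$. Thus
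\[
\A(b)=\sum_ju_j+\sum_{h\ge1}\gamma_h,\qquad b_{jl}\le u_j+b''_{jl}.
\]

Extend the strings by sufficiently many independent fair bits. Player $l$ guesses that the first $u_j$ bits of $\omega_j$ are zero, and that $\omega_j(u_j+h)=\omega_l(u_l+h)$ for $h\ge1$. Consider the event that
\begin{itemize}
\item for each $j$, the first $u_j$ bits of $\omega_j$ are zero, and
\item for each $h$, the bit $\omega_j(u_j+h)$ is constant as $j$ runs over a component of $\Gamma_h$.
\end{itemize}
These conditions involve disjoint sets of bits, so the event has probability $2^{-\sum u_j-\sum\gamma_h}=2^{-\A(b)}$. If $u_j+h\le b_{jl}$, then $h\le b''_{jl}$, so $j$ and $l$ are adjacent in $\Gamma_h$. All the required guesses are therefore correct on this event. By averaging, the added bits can be fixed at values that do not lower the probability of success.
\end{proof}

\begin{lemma}
\label{lem.code}
Let $m\ge1$. For $a=1,\ldots,d$, let $0\le s_a<\rho_a<1$ with $ms_a\in\mathbb Z$, and suppose that $U(s_1,\rho_1)\subseteq\cdots\subseteq U(s_d,\rho_d)$. Put $c_a=m\kl(s_a\|\rho_a)$ and $b_a=\lfloor c_a/\log2\rfloor$. Then $b_1\le\cdots\le b_d$, and there is a distribution for one observation with the following properties.
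\begin{enumerate}
\item[\rm(i)] The observation contains binary variables $V_{a,u}$, for $1\le a\le d$ and $u\in\{0,1\}^{b_a}$, with $\E V_{a,u}=\rho_a$.
\item[\rm(ii)] A symmetric function $\omega$ of $m$ independent observations is uniform on $\{0,1\}^{b_d}$.
\item[\rm(iii)] Let $\omega^a$ consist of the first $b_a$ bits of $\omega$. Let $G$ be the event that, for every $a$, the sample mean of $V_{a,\omega^a}$ is at most $s_a$. Then $G$ is independent of $\omega$, and
\[
\PP(G)\ge\prod_{a=1}^d\frac1{80(1+\sqrt{c_a})}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The distribution.} Put $\lambda_a(1)=s_a/\rho_a$ and $\lambda_a(0)=(1-s_a)/(1-\rho_a)$, so that $\lambda_a(1)<1<\lambda_a(0)$. Add a trivial level with $V_0=0$, $\lambda_0\equiv1$ and $c_0=b_0=0$. Since the intervals are nested, there is a unique Markov kernel $K_a$ on $\{0,1\}$ with
\[
\sum_{v'}K_a(v,v')\lambda_a(v')=\lambda_{a-1}(v).
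\]
It satisfies $K_a(1,1)\ge K_a(0,1)$. For the chain $V_0,V_1,\ldots,V_d$ with these kernels, $\lambda_a(V_a)$ is a martingale with mean one. This forces $\PP(V_a=1)=\rho_a$. Moreover $c_a=m\,\E[\lambda_a(V_a)\log\lambda_a(V_a)]$, which is nondecreasing in $a$ by Jensen's inequality.

Arrange the pairs $(a,u)$ in a tree, in which the parent of $(a,u)$ is the node of level $a-1$ indexed by the first $b_{a-1}$ bits of $u$. Generate the $V_{a,u}$ along this tree, applying $K_a$ independently on each edge into level $a$. Also attach to each node an independent uniform variable on $[0,1]$. All these variables form one observation.

\emph{The string.} Given $m$ observations, start at the root and repeatedly move to the child whose variable has the fewest ones in the sample. Break ties by the sample sums of the attached uniform variables, which are almost surely distinct. Let $\omega$ index the leaf reached. Adding a fixed string modulo two to the indices, using its first $b_a$ bits at level $a$, preserves the law of the sample. It adds the same string to $\omega$ and leaves $G$ unchanged. Hence $\omega$ is uniform and independent of $G$.

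\emph{One child.} Condition on all the variables at levels below $a$. Suppose that the node selected at level $a-1$ has at most $ms_{a-1}$ ones; for $a=1$ there is no condition. Let $T$ be the number of ones of a given child, and put $t=ms_a$. We claim that
\begin{equation}
\label{eq.child}
\PP(T\le t)\ge\frac{e^{c_{a-1}-c_a}}{38(1+\sqrt{c_a})}.
\end{equation}
Because $K_a(1,1)\ge K_a(0,1)$, we may assume that the parent has exactly $ms_{a-1}$ ones when $a>1$. For every $a$, the parent then takes the value $v$ on exactly $m\PP(V_{a-1}=v)\lambda_{a-1}(v)$ observations.

Let $Q$ be the law under which the values of the child are drawn independently from the kernel $K_a(v,v')\lambda_a(v')/\lambda_{a-1}(v)$. Only values $v$ with $\lambda_{a-1}(v)>0$ occur, so this is well defined. Summing over the observations gives $\E_QT=m\rho_a\lambda_a(1)=t$. The product of $\lambda_{a-1}$ over the values of the parent is $e^{c_{a-1}}$. If $s_a=0$, then $T=0$ under $Q$, so $\PP(T=0)=e^{c_{a-1}-c_a}$ and the claim holds.

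Suppose that $s_a>0$, and put $\theta=\log\{\lambda_a(0)/\lambda_a(1)\}$. The product of $\lambda_a$ over the values of the child is $e^{c_a+\theta(t-T)}$. Therefore
\begin{equation}
\label{eq.tilt}
\PP(T\le t)=e^{c_{a-1}-c_a}\,\E_Q\big[e^{-\theta(t-T)};\,T\le t\big].
\end{equation}
Under $Q$, the variable $T$ is a sum of independent Bernoulli variables with variance at most $\sigma^2=ms_a(1-s_a)$. Theorem~\ref{f.mode} and Chebyshev's inequality give $Q(t-2\sigma\le T\le t)\ge1/4$. This interval contains at most $2\sigma+1$ integers, and their probabilities increase towards $t$. Put $\vartheta=\min(\theta,1)$. Since $\lfloor1/\theta\rfloor+1\ge1/\vartheta$,
\begin{equation}
\label{eq.window}
Q\big(t-\lfloor1/\theta\rfloor\le T\le t\big)\ge\frac14\min\Big\{1,\frac1{\vartheta(2\sigma+1)}\Big\}\ge\frac1{4(1+2\sigma\vartheta)}.
\end{equation}
To bound $\sigma\vartheta$, let $\phi(x)=\log(1-s_a+s_ae^x)$. For $x\ge0$ we have $\phi''(x)\ge s_a(1-s_a)e^{-x}$. Hence
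\[
c_a=m\{\phi(\theta)-\theta\phi'(0)\}=m\int_0^\theta(\theta-x)\phi''(x)\,dx\ge\sigma^2(\theta-1+e^{-\theta})\ge\frac{\sigma^2\vartheta^2}3 .
\]
The integrand in \eqref{eq.tilt} is at least $1/e$ on the event in \eqref{eq.window}. Since $4e(1+2\sqrt{3c_a})\le38(1+\sqrt{c_a})$, this proves \eqref{eq.child}.

\emph{The best child.} The selected node has $2^{b_a-b_{a-1}}\ge e^{c_a-c_{a-1}}/2$ children, and they are conditionally independent. Put $y=1/\{76(1+\sqrt{c_a})\}$. By \eqref{eq.child}, the best child has at most $t$ ones with probability at least
\[
1-e^{-y}\ge\frac y{1+y}\ge\frac1{80(1+\sqrt{c_a})}.
\]
Multiplying over the levels completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.given}]
Fix a branching $B$, and reveal the sources in an order in which parents precede their children. If $(j,l)\in B$, then $\hd_l$ and $r_{jl}$ are known before source $j$ is revealed. By Theorem~\ref{f.hoeff}, the requirement on the pair $(j,l)$ has conditional probability at most $e^{-c_{jl}}$. Multiplying these bounds and choosing the best $B$ gives $\PP(\mathcal E)\le e^{-\A(c)}$.

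For the lower bound, call a pair \emph{reversed} if $s_{jl}>\rho_{jl}$, and in that case replace $(s_{jl},\rho_{jl})$ by $(1-s_{jl},1-\rho_{jl})$. This changes neither $c_{jl}$ nor the interval $U$. For each $j$, order the pairs of row $j$ by inclusion of their intervals, and apply Lemma~\ref{lem.code} with $m=n_j$. We obtain variables $V^{j}_{l,u}$ indexed by strings $u$ of length $b_{jl}=\lfloor c_{jl}/\log2\rfloor$, a string $\omega_j$ and an event $G_j$.

An observation of source $j$ has an independent fair label $Y$. Its features are the index $j$, the bits $V^j_{l,u}\oplus Y$ and the attached uniform variables. Predicting with the feature $V^j_{l,u}\oplus Y$ has zero--one loss $V^j_{l,u}$, and predicting with its negation has loss $1-V^j_{l,u}$.

The algorithm reads the index $l$ from its training sample and computes $\omega_l$. It then forms the guesses $u_{jl}$ given by Lemma~\ref{lem.game}. On inputs from source $j\ne l$, the fitted rule predicts with the feature $V^j_{l,u_{jl}}\oplus Y$, negated if the pair is reversed. On other inputs it predicts zero. This is a classification problem, and its true errors always equal the original $\rho_{jl}$.

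If all the guesses are correct and all the $G_j$ occur, then $\mathcal E$ occurs. The strings and the events $G_j$ are mutually independent. Therefore
\[
\PP(\mathcal E)\ge2^{-\A(b)}\prod_j\PP(G_j)\ge e^{-\A(c)}\prod_{j\ne l}\frac1{80(1+\sqrt{c_{jl}})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
(a) Repeat the whole experiment $M$ times independently, and let $\Delta^M$ be the average of the $M$ tables. Regard the $M$ copies of source $j$ as one block. Given the other blocks, $Mn_j\Delta^M_{jl}$ is a sum of $Mn_j$ independent variables. By Theorem~\ref{f.hoeff}, each has moment generating function at most $e^{\psi(\theta)}$. Chernoff's bound and Lemma~\ref{lem.J}(a) give
\begin{equation}
\label{eq.chernoff}
\PP\big(\pm\Delta^M_{jl}\ge x\mid\text{blocks other than }j\big)\le e^{-Mn_jJ(x)},\qquad 0\le x\le1.
\end{equation}
Let $E_M(\delta)$ be the event that the inequalities in $\Delta^M\succeq\delta$ hold at the nonzero entries of $\delta$. Revealing the blocks along a branching, as in the preceding proof, gives
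\begin{equation}
\label{eq.orthant}
\PP(E_M(\delta))\le e^{-MI(\delta)}.
\end{equation}

Fix a positive integer $h$, and round entries towards zero to multiples of $1/h$. If $\Delta^M$ rounds to $\delta$, then $E_M(\delta)$ occurs. Let $I_h$ be the least value of $I$ on the rounded points of $K$. Since $K$ is convex,
\[
\PP(\Delta\in K)^M\le\PP(\Delta^M\in K)\le(2h+1)^{k^2}e^{-MI_h}.
\]
Taking $M$th roots and letting $M\to\infty$ gives $\PP(\Delta\in K)\le e^{-I_h}$. The set $K$ is compact and $I$ is continuous with values in $[0,\infty]$. Hence $\liminf_hI_h\ge\inf_KI$, which proves the bound. The tables that are $\succeq\delta$ form a closed convex set on which the minimum of $I$ is $I(\delta)$.

(b) For each pair, apply Lemma~\ref{lem.J}(c) with $m=n_j$ and the deviation $|\delta_{jl}|$, and call the resulting parameter $\theta_{jl}$. Put $(s_{jl},\rho_{jl})=(s(\theta_{jl}),\rho(\theta_{jl}))$ if $\delta_{jl}\ge0$, and use $(1-s(\theta_{jl}),1-\rho(\theta_{jl}))$ otherwise. These tables are nested by Lemma~\ref{lem.J}(b). The event $\mathcal E$ of Theorem~\ref{th.given} implies $\Delta\succeq\delta$. Its costs satisfy
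\[
c_{jl}\le n_jJ(\delta_{jl})+C_0\le I(\delta)+C_0,\qquad \A(c)\le I(\delta)+(k-1)C_0 .
\]
Theorem~\ref{th.given} gives the result with $C=80(1+\sqrt{C_0})e^{C_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.oos}]
(a) The first inequality is Theorem~\ref{th.main}(a) for a half-space. The other tail has the same exponent because $I$ is even. If $\sum w_{jl}\delta_{jl}\ge\varepsilon$ and $x\in\B$ has positive entries, the Cauchy--Schwarz inequality gives
\[
I(\delta)\ge2\sum x_{jl}n_j\delta_{jl}^2\ge\frac{2\varepsilon^2}{\sum w_{jl}^2/(n_jx_{jl})}.
\]
Hence $\Lambda(\varepsilon)\ge2n_*\varepsilon^2$.

(b) A minimizer $\delta$ for $\Lambda(\varepsilon)$ may be taken nonnegative. Comparison with the constant table $\varepsilon$ gives $n_jJ(\delta_{jl})\le\Lambda(\varepsilon)\le nJ(\varepsilon_0)$. So the entries of $\delta$ are at most some $\delta_0<1$ that depends only on $p$ and $\varepsilon_0$. Since $\Delta\succeq\delta$ implies $\ros-\hmuos\ge\varepsilon$, the lower bound follows from Theorem~\ref{th.main}(b).

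Next, let $x^*$ attain the second minimum in \eqref{eq.Lambda}. Its entries are positive, and it can be chosen to depend only on $p$. The first-order condition at $x^*$ is
\[
\sum x_{jl}\frac{w_{jl}^2}{n_j(x^*_{jl})^2}\le\frac1{n_*}\qquad\text{for all }x\in\B .
\]
Put $\delta_{jl}=\varepsilon n_*w_{jl}/(n_jx^*_{jl})$. Then $\sum w_{jl}\delta_{jl}=\varepsilon$ and $\A((2n_j\delta_{jl}^2))\le2n_*\varepsilon^2$. The ratios $\delta_{jl}/\varepsilon$ depend only on $p$. The expansion of $J$ therefore gives $\Lambda(\varepsilon)\le2n_*\varepsilon^2\{1+O(\varepsilon^2)\}$.

(c) The constant table $\varepsilon$ has $I=(n-\min_jn_j)J(\varepsilon)$, which gives the upper bound. For the lower bound we use two random branchings. First, choose a source $l$ with probability $p_l$ and make it the parent of all the others. The mean indicator table is $x_{jl}=p_l$, and
\[
n_jx_{jl}=(n-n_j)w_{jl}\ge\Big(n-\max_in_i\Big)w_{jl}.
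\]
Second, let each $j$ choose $l\ne j$ with probability $p_l/(1-p_j)$, and keep the pair only if $l$ precedes $j$ in an independent uniform ordering. Now $n_jx_{jl}=(n/2)w_{jl}$. In both cases, apply Jensen's inequality to $I(\delta)\ge\sum n_jx_{jl}J(\delta_{jl})$. The value of $n_*$ for equal sources follows from (b) on letting $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.region}]
(a) Each term of $D(\rho)$ is the exponential of a convex function of $\rho$, so $\mathcal C$ is convex. Put $\widehat c_{jl}=n_j\kl(\hr_{jl}\|r_{jl})$. Given the sources other than $j$, Theorem~\ref{f.hoeff} gives $\PP(\widehat c_{jl}>x)\le2e^{-x}$. The conditional mean of $e^{\eta\widehat c_{jl}}$ is thus at most $1+2\eta/(1-\eta)\le2/(1-\eta)$. Revealing the sources along each arborescence gives
\[
\E D(r)\le\Big(\frac{2k}{1-\eta}\Big)^{k-1}=(2\tau+4k)^{k-1},
\]
and Markov's inequality gives the coverage.

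By the definition of $J$, we have $D(\rho)\ge\exp\{\eta I(\rho-\hr)\}$. Since $1/\eta=1+k/(\tau+k)\le2$, every $\rho\in\mathcal C$ satisfies
\[
I(\rho-\hr)\le\tau+k+2(k-1)\log(2\tau+4k)\le\tau+3k\log(2\tau+4k).
\]

(b) Suppose that such a table $\delta$ is not in $K$. Since $K$ is solid, $\Delta\succeq\delta$ implies $\Delta\notin K$. We have $I(\delta)<\tau$, so Theorem~\ref{th.main}(b) gives a classification problem with $\PP(\Delta\succeq\delta)>e^{-\tau}=\alpha$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.pool}]
We first record the properties of the game. Playing two games side by side gives $g(b+b')\ge g(b)g(b')$. Fixing surplus bits by averaging shows that $g$ is nonincreasing. Also $2^{-\sum b_j}\le g(b)\le2^{-\max b_j}$. Hence $H$ is nondecreasing and subadditive, and
\begin{equation}
\label{eq.H}
\max_jc_j\le H(c)\le\|c\|_1+k\log2,\qquad|H(c)-H(c')|\le\|c-c'\|_1+k\log2 .
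\end{equation}
By Fekete's lemma, $\beta(c)$ exists and is at most $H(c)$. The function $\beta$ is nondecreasing, positively homogeneous and subadditive, with $\max_jc_j\le\beta(c)\le\|c\|_1$. In particular it is convex and continuous. By the second inequality in \eqref{eq.H}, the convergence of $H(tc)/t$ is uniform on $\|c\|_1=1$. So $H(c)/\beta(c)\to1$ as $\|c\|_1\to\infty$.

(a) Let $X_1,\ldots,X_k$ be independent. Let $E_j$ be an event determined by $X_j$ and $(X_l)_{l\in N_j}$, whose probability is at most $e^{-c_j}$ for every value of $(X_l)_{l\in N_j}$. We claim that
\begin{equation}
\label{eq.codebook}
\PP(E_1\cap\cdots\cap E_k)\le(2e)^ke^{-\beta(c)}.
\end{equation}
Put $b_j=\lfloor c_j/\log2\rfloor$ and $q_j=2^{b_j}$. Give all the players independent copies $X_j(u)$ of $X_j$, for every $j$ and every $u\in\{0,1\}^{b_j}$. Let $\omega_j$ be the string of player $j$. This player knows $X_l(\omega_l)$ for $l\in N_j$, and guesses the first $u$ for which $X_j(u)$, together with these values, satisfies $E_j$. If there is none, the guess is arbitrary.

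The vector $(X_j(\omega_j))_j$ has the law of $(X_j)_j$. Given this vector and the strings, the remaining copies are independent, and each copy of $X_j$ satisfies $E_j$ with probability at most $1/q_j$. All the guesses are therefore correct with probability at least
\[
\PP(E_1\cap\cdots\cap E_k)\prod_j(1-1/q_j)^{q_j-1}\ge e^{-k}\,\PP(E_1\cap\cdots\cap E_k).
\]
Some fixed choice of the copies does at least as well. Since $g(b)\le2^ke^{-H(c)}\le2^ke^{-\beta(c)}$, this proves \eqref{eq.codebook}.

Apply \eqref{eq.codebook} to blocks of $M$ copies of the sources. The bound \eqref{eq.chernoff} holds for $\Delta_j^M$ by the same proof. We obtain \eqref{eq.orthant} with $I_N$ in place of $I$ and with an extra factor $(2e)^k$. The rest of the proof of Theorem~\ref{th.main}(a) applies, because this factor disappears on taking $M$th roots.

(b) The upper bound follows from (a). For the lower bound, put $c_j=n_jJ(\delta_j)$, and choose a pair $(s_j,\rho_j)$ for the deviation $|\delta_j|$ by Lemma~\ref{lem.J}(c). Its cost $c'_j=n_j\kl(s_j\|\rho_j)$ is at most $c_j+C_0$. Construct source $j$ by Lemma~\ref{lem.code} with a single level, so that $\omega_j$ has $b'_j=\lfloor c'_j/\log2\rfloor$ bits.

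The rule tested on source $j$ computes the strings of the sources in $N_j$ and guesses $\omega_j$ by an optimal strategy. It predicts with the corresponding feature, negated if $\delta_j<0$. As in the proof of Theorem~\ref{th.given},
\[
\PP(\Delta\succeq\delta)\ge g(b')\prod_j\frac1{80(1+\sqrt{c'_j})}\ge\exp\big\{-H(c)-O(\log(2+\|c\|_1))\big\}.
\]
The exponent on the right is $-(1+o(1))\beta(c)$, which proves (b).

(c) The upper bound is (a) for a half-space. A nonnegative minimizer $\delta$ for $\Lambda_N(\varepsilon)$ satisfies $n_jJ(\delta_j)\le\Lambda_N(\varepsilon)\le nJ(\varepsilon_0)$. Hence $\delta$ is bounded away from one, and $\Lambda_N(\varepsilon)\to\infty$ forces $n\to\infty$. So (b) gives the lower bound. In the transitive case, $I_N$ is convex and invariant under the automorphisms. Averaging a minimizer over them gives a constant minimizer, and the formula follows from the monotonicity and homogeneity of $\beta$.
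\end{proof}

\end{document}
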